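# A Short Proof of the Online Recalibration Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuleshov and Ermon recalibrate forecasts of binary outcomes by sorting them into $M$ buckets and running an $\epsilon$-calibrated subroutine of resolution $1/N$ in each. We derive both of their guarantees from two substitutions into one classical identity. The output is $\epsilon$-calibrated, and its long-run squared-loss regret is below $\epsilon+1/M$. This gives their bound $4/N$ when $M\ge N$ and $\epsilon\le 3/N$. Their statement leaves the relation between $\epsilon$ and $N$ implicit, and we show that it is false without one.

A probability forecast should be calibrated: among the occasions on which it says 30%, the event should occur about 30% of the time. Randomized forecasters can achieve this against an adversary [3], but calibration alone does not make a forecast informative. Kuleshov and Ermon [1, Lemma 1] state that a simple bucketing procedure calibrates any given forecaster at a small cost in accuracy.

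Their analysis in [2], which also covers other proper losses, treats the two guarantees separately. For accuracy, it passes from calibration to internal regret, then to external regret, and rounds the given forecast twice (see also [4]). A further lemma handles calibration. The shortest route we know of comes from Foster and Hart's work on *calibeating* [5], [6, §2.3.4], a framework that Gupta and Ramdas [7] apply to this procedure with a particular subroutine. That route bins the rounds jointly by old and new forecast and splits the squared loss into calibration and refinement scores. It then uses, twice, the fact that refinement scores decrease under finer binning.

Here, we show that one ingredient suffices: calibration error equals the largest loss that can be saved by relabeling the forecasts. Each guarantee is then one line, with no internal regret, refinement score, or convexity inequality. The ingredient is not new. It is a form of Sanders' decomposition [8], stated in [5, §2.1] and [9, Lemma 26], and we reprove it. Foster and Hart also observe that finer bins allow more relabelings [6, §6.1.2], and Chen et al. [10, Theorem 3.1] sum regret over buckets as we do. Our proof condenses these ideas, and its saving over the Foster–Hart route is smaller than its saving over [2]. We finish with examples showing that a better choice of one constant per bucket makes the same proof exact for $1/(4N^2)\le\epsilon\le1/4$, provided an $\epsilon$-calibrated subroutine exists.

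**Online Forecasting and Calibration.** In round $t=1,2,\dots$, Nature chooses features $x_t$ and an outcome $y_t\in\{0,1\}$, possibly depending on earlier rounds. A given forecaster $F$ sees $x_t$ and announces $p_t^F\in[0,1]$. We then announce a possibly random $p_t\in\{0,\frac1N,\dots,1\}$, and $y_t$ is revealed. We call $1/N$ the *resolution*.

For a finite set $S$ of rounds, let $\rho_S(p)$ be the mean of $y_t$ over those $t\in S$ with $p_t=p$, or $0$ if there are none. Put
$$E(S)=\sum_{t\in S}\big(\rho_S(p_t)-p_t\big)^2 .$$
With $[T]=\{1,\dots,T\}$, the *calibration error* and the *regret* of [1] are
$$C_T=\frac{E([T])}{T},\qquad \mathrm{Reg}_T=\frac1T\sum_{t=1}^T\Big[(y_t-p_t)^2-(y_t-p_t^F)^2\Big].$$
An algorithm is *$\epsilon$-calibrated* if $\limsup_T C_T\le\epsilon$ almost surely against every strategy of Nature. A *subroutine* $F^{\rm cal}$ is a forecasting algorithm whose only input is the past outcomes.

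**Online Recalibration.** The procedure of [1] is as follows.

> **Algorithm 1** (Kuleshov and Ermon)
>
> Split $[0,1]$ into the buckets $I_0=[0,\frac1M),\ \dots,\ I_{M-1}=[\frac{M-1}M,1]$.
>
> Give each bucket $I_j$ an independent copy $F_j^{\rm cal}$ of $F^{\rm cal}$.
>
> In round $t$, find the $j$ with $p_t^F\in I_j$ and output the forecast $p_t$ of $F_j^{\rm cal}$. Then show $y_t$ to that copy only.

Each copy keeps its calibration guarantee, almost surely, if it is called infinitely often. Indeed, once all other randomness is fixed, the next outcome it receives is a function of its own past forecasts. This function, taken to be $0$ when there is no next call, is a strategy of Nature. If one defines calibration only for input sequences fixed in advance, then each copy receives a fixed sequence, and the theorem below holds in that sense too.

The idea of the proof is that a calibrated copy gains little from any relabeling of its forecasts. Relabeling by the overall frequencies gives calibration, and relabeling by the bucket's midpoint gives accuracy.

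**Theorem 1.** *Let $F^{\rm cal}$ be $\epsilon$-calibrated with resolution $1/N$, and let $M\ge1$. Then Algorithm 1 is $\epsilon$-calibrated, and almost surely*
$$\limsup_{T\to\infty}\mathrm{Reg}_T<\epsilon+\frac1M .$$
*In particular, $\limsup_T\mathrm{Reg}_T<4/N$ if $M\ge N$ and $\epsilon\le3/N$.*

*Proof.* The loss saved on $S$ by replacing each forecast $p$ with $g(p)$ is
$$G(S,g)=\sum_{t\in S}\Big[(y_t-p_t)^2-(y_t-g(p_t))^2\Big].$$
The terms $y_t^2$ cancel, so each summand is affine in $y_t$, with coefficients that depend only on $p_t$. Replacing $y_t$ by the mean $\rho_S(p_t)$ therefore leaves the sum unchanged:
$$G(S,g)=E(S)-\sum_{t\in S}\big(\rho_S(p_t)-g(p_t)\big)^2. \tag{1}$$
Thus $G(S,g)\le E(S)$, with equality for $g=\rho_S$.

Let $m_j$ be the midpoint of $I_j$ and let $\delta=\frac1M(1-\frac1{2M})$. For $q\in I_j$ and $y\in\{0,1\}$,
$$(y-m_j)^2-(y-q)^2\le 2\,|y-m_j|\,|q-m_j|\le\delta. \tag{2}$$
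The sets $S_j=\{t\le T: p_t^F\in I_j\}$ partition $[T]$. Taking first $g=\rho_{[T]}$ and then the constant $g=m_j$ gives
$$T\,C_T=G([T],\rho_{[T]})=\sum_j G(S_j,\rho_{[T]})\le\sum_jE(S_j), \tag{3}$$
$$T\,(\mathrm{Reg}_T-\delta)\le\sum_jG(S_j,m_j)\le\sum_jE(S_j). \tag{4}$$
Almost surely $E(S_j)\le\epsilon|S_j|+o(T)$ for each $j$. This is the guarantee of $F_j^{\rm cal}$ if it is called infinitely often, and otherwise $E(S_j)$ is bounded. Hence $\sum_jE(S_j)\le\epsilon T+o(T)$. Since $\delta<1/M$, both claims follow. ∎

Theorem 1 covers the regime $\epsilon\approx1/N$ intended in [1]. For $M\ge N$ and $\epsilon=1/N$, it improves $4/N$ to $2/N$. Its last assertion differs from the printed lemma in two ways: it relates $\epsilon$ to $N$, and it has $\limsup$ in place of $\lim$. The examples below show that both corrections are needed.

Inequalities (3) and (4) hold on every run and for every $T$, so they also give rates. Suppose that on a given run each copy has calibration error at most $\epsilon+K/\sqrt n$ after $n$ calls, for every $n$. Since $\sum_j\sqrt{|S_j|}\le\sqrt{MT}$,
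$$C_T\le\epsilon+K\sqrt{M/T},\qquad \mathrm{Reg}_T<\epsilon+\frac1M+K\sqrt{M/T}.$$
For $M=1/\epsilon$ and $K=1/\sqrt\epsilon$, this recovers the bound $C_T\le\epsilon+1/(\epsilon\sqrt T)$ of [1]. The factor $\sqrt M$ multiplies the subroutine's rate, although an intermediate formula in [1] prints it as a divisor.

**Worst-Case Examples.** The proof above does not depend on this section. In the examples we prescribe $p_t^F$ directly, which Nature can do when $F$ simply reports its feature $x_t\in[0,1]$.

*Some relation between $\epsilon$ and $N$ is needed.* Take $M=N=20$. The subroutine that always forecasts $\frac12$ is $\frac14$-calibrated. If $y_t=p_t^F=0$ for all $t$, then $\mathrm{Reg}_T=\frac14>\frac4N$.

*The regret need not converge.* Take a subroutine that forecasts $0$ until it sees a $1$ and then starts an $\epsilon$-calibrated algorithm. Let $y_t=0$ for all $t$, and let $p_t^F\in\{0,1\}$ be a sequence whose averages do not converge. Then $\mathrm{Reg}_T=-\frac1T\sum_{t\le T}p_t^F$ has no limit.

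This subroutine is $\epsilon$-calibrated because *adding one round to $S$ changes $E(S)$ by at most $1$*, so a finite prefix does not matter. Indeed, by (1), $E(S)$ is the maximum of $G(S,g)$ over $[0,1]$-valued $g$, and each summand of such a $G(S,g)$ lies in $[-1,1]$.

Finally, moving the constants in (4) off the midpoints gives the exact worst case. Put $h=1/M$ and
$$\delta_M=h(2-h)\max_j m_j(1-m_j)<\frac1{2M}.$$

**Proposition 2.** *For every $\epsilon$-calibrated subroutine, Algorithm 1 satisfies $\limsup_T\mathrm{Reg}_T\le\epsilon+\delta_M$ almost surely. Conversely, suppose that $\frac1{4N^2}\le\epsilon\le\frac14$ and that an $\epsilon$-calibrated subroutine of resolution $1/N$ exists. Then $\mathrm{Reg}_T\to\epsilon+\delta_M$ for some such subroutine and some input.*

*Proof.* Let $a<b$ be the endpoints of $I_j$, and set $c_j=a+h(1-m_j)=b-hm_j$. Factoring the differences of squares gives
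$$c_j^2-a^2=(1-c_j)^2-(1-b)^2=h(2-h)\,m_j(1-m_j). \tag{5}$$
Every $q\in I_j$ has $q^2\ge a^2$ and $(1-q)^2\ge(1-b)^2$. So $(y-c_j)^2-(y-q)^2\le\delta_M$ for $y\in\{0,1\}$. Using this in place of (2), with $g=c_j$ in (4), proves the upper bound.

For the converse, fix a $j$ attaining the maximum in $\delta_M$. The number $c=c_j$ is a rational in $(0,1)$, so we can let the outcomes repeat a fixed binary block with mean $c$. Let $u$ be a multiple of $1/N$ nearest to $c$, and let $v\in\{0,1\}$ be farthest from $c$. Then $(u-c)^2\le\epsilon\le(v-c)^2$, so some $\lambda\in[0,1]$ satisfies
$$\lambda(u-c)^2+(1-\lambda)(v-c)^2=\epsilon .$$
Define a subroutine that forecasts $u$ throughout a fixed set of blocks of density $\lambda$, and $v$ throughout the other blocks. If an outcome ever departs from the periodic sequence, it switches to a fresh $\epsilon$-calibrated subroutine.

On the periodic sequence, whenever $T$ ends a block, $\rho_{[T]}(p_t)=c$ for all $t\le T$. By (1), at those times
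$$G([T],c)=E([T])=\sum_{t\le T}(c-p_t)^2=\epsilon T+o(T).$$
An unfinished block changes $G$ and $E$ by a bounded amount, so $G([T],c)/T$ and $C_T$ both tend to $\epsilon$. After a departure, the finite prefix does not affect $\limsup_T C_T$. The subroutine is therefore $\epsilon$-calibrated.

Now run Algorithm 1 on the periodic sequence, with $p_t^F=a$ when $y_t=0$ and $p_t^F=b-h/t$ when $y_t=1$. Every round falls in bucket $j$, and $(y_t-c)^2-(y_t-p_t^F)^2\to\delta_M$ by (5). Adding the average of these terms to $G([T],c)/T$ gives $\mathrm{Reg}_T\to\epsilon+\delta_M$. ∎

Under the assumptions of the converse, the bound $\limsup_T\mathrm{Reg}_T<4/N$ therefore holds for all $\epsilon$-calibrated subroutines of resolution $1/N$ and all inputs exactly when $\epsilon+\delta_M<4/N$. In that range, our argument proves the bound of [1] for every choice of parameters for which it is true.
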